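# Unbiased Single-Pass Estimates and Minimax Bounds for Metric Tensors along Learning Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information matrix of a neural classifier can be estimated without bias from one backward pass, with a coefficient of variation of at most $\sqrt2$ on the diagonal (Sun, 2025). We show that, along a learning path, the same budget of one pass per step allows a much smaller variance. Our estimator reuses earlier Hutchinson probes at random lags and is exactly unbiased on every path. If the scores change by a relative amount of at most $\omega(r)$ in $r$ steps, its coefficient of variation at step $t$ is $O\big(t^{-1/2}+\sum_k\omega(2^k)2^{-k/2}\big)$. We prove a matching lower bound for every concave $\omega$, valid even for biased, adaptive algorithms that use both forward and backward differentiation. On diffusive paths, where $\omega(r)$ grows as $\delta\sqrt r$, the optimal long-run error is of order $\delta\log(1/\delta)$, whereas moving averages and one-step corrections cannot beat $\sqrt\delta$.

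## 1 Introduction

Training moves a classifier $p(y\mid x,\theta)$, $y\in\{1,\dots,C\}$, along a path $\theta_1,\dots,\theta_T$ in its parameter space, the *neuromanifold* (Amari, 2016). For a batch of inputs $\mathcal D_x$, the metric tensor of this space is the Fisher information matrix (FIM)

$$
\mathcal F(\theta):=\sum_{x\in\mathcal D_x}\sum_{y=1}^C p(y\mid x,\theta)\,\frac{\partial\ell_{xy}}{\partial\theta}\frac{\partial\ell_{xy}}{\partial\theta^\top},\qquad \ell_{xy}:=\log p(y\mid x,\theta).
$$

Sun (2025) estimates it with a standard Gaussian or Rademacher vector $\xi$, called a *probe*:

$$
\mathbb F(\theta;\xi):=gg^\top,\qquad g:=\sum_{x,y}\sqrt{p(y\mid x,\theta)}\,\frac{\partial\ell_{xy}}{\partial\theta}\,\xi_{xy}.
$$

The vector $g$ costs one backward pass. Theorem 11 of that paper shows that $\mathbb F$ is unbiased and that the coefficient of variation (CV) $\mathrm{Std}(\mathbb F_{ii})/\mathcal F_{ii}$ is at most $\sqrt2$.

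The error can therefore be as large as the quantity being estimated. Sun suggests two remedies: additional passes, which multiply the cost, and a moving average along a slowly changing path, which introduces bias. Stronger variance reduction is left open there.

We show that a slowly changing path can be exploited with no extra pass and no bias. Let $\omega$ be a modulus of continuity of the scores along the path, as defined in Section 2. Our estimate $\mathbb F^{\rm R}_t$ satisfies

$$
\mathbb E\,\mathbb F^{\rm R}_t=\mathcal F(\theta_t),\qquad
\mathrm{CV}\le\min\Big\{\sqrt2,\ \frac7{\sqrt t}+30\Lambda(\omega)\Big\},\qquad
\Lambda(\omega):=\sum_{k\ge0}\frac{\omega(2^k)}{2^{k/2}}. \tag{1}
$$

The contributions are: ① an unbiased estimator using one backward pass per step, with a variance bound for all entries on all paths, which contains Sun's bound as a special case (Theorem 4); ② the rate (1) (Theorem 5); ③ a lower bound showing that this rate is optimal up to a universal constant, for every modulus and every number of passes (Theorem 6); ④ a variant with at most two passes per step that remains valid when the estimates steer the path (Proposition 7). Table 1 compares the rates.

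**Table 1.** Order of the worst-case relative root mean square error for $\omega(r)=\min\{1,\delta r^H\}$, small $\delta$ and large $t$. The second and third rows are lower bounds from Proposition 3.

| Estimator | Passes per step | Unbiased | $\frac12<H\le1$ | $H=\frac12$ | $0<H<\frac12$ |
|---|---|---|---|---|---|
| Sun (2025) | 1 | yes | $1$ | $1$ | $1$ |
| Moving average | 1 | no | $\delta^{1/(2H+1)}$ | $\delta^{1/2}$ | $\delta^{1/(2H+1)}$ |
| DeltaShift (Dharangutte and Musco, 2021) | 2 | yes | $\delta^{1/2}$ | $\delta^{1/2}$ | $\delta^{1/2}$ |
| This paper (optimal) | 1 | yes | $\delta^{1/(2H)}$ | $\delta\log(1/\delta)$ | $\delta$ |

Section 2 describes how scores change along a path. Section 3 gives a deterministic decomposition of the FIM over time scales. Section 4 turns it into a random estimator and establishes its optimality. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

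#### Notations and Conventions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathbf 1[\cdot]$ for an indicator. The batch is fixed along the path. Except in Section 4.4, the path is deterministic. A random path independent of the estimator's randomness is covered by conditioning. The *relative error* of an estimate $Z$ of $F>0$ is $(\mathbb E(Z/F-1)^2)^{1/2}$, which is the CV when $Z$ is unbiased.

## 2 Geometry of Learning Paths

For a direction $u$ in parameter space, define the *score vector*

$$
a(\theta,u):=\Big(\sqrt{p(y\mid x,\theta)}\;u^\top\frac{\partial\ell_{xy}}{\partial\theta}\Big)_{x,y}.
$$

It is the derivative of the embedding $\theta\mapsto2\sqrt p$ in direction $u$. Fix two directions $u,v$, and put

$$
a_t:=a(\theta_t,u),\qquad b_t:=a(\theta_t,v),\qquad S_t:=\tfrac12(a_tb_t^\top+b_ta_t^\top),\qquad \sigma_t:=\|a_t\|\|b_t\|.
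$$

Then $u^\top\mathcal F(\theta_t)v=\operatorname{tr}S_t$ and $u^\top\mathbb F(\theta_t;\xi)v=\xi^\top S_t\xi$. For the coordinate directions $i,j$ we have $\sigma_t=\sqrt{\mathcal F_{ii}(\theta_t)\mathcal F_{jj}(\theta_t)}$.

The next lemma is standard (cf. Hutchinson, 1990). It shows that one probe, used at two nearby points, measures the change of the FIM accurately.

**Lemma 1.** *For symmetric $S$, $\mathbb E\,\xi^\top S\xi=\operatorname{tr}S$. The variance is $2\|S\|^2$ for a Gaussian probe and $2\|S\|^2-2\sum_jS_{jj}^2$ for a Rademacher probe. In both cases*

$$
\mathrm{Var}(\xi^\top S\xi)\le2\|S\|_*^2,\qquad \mathbb E(\xi^\top S\xi)^2\le3\|S\|_*^2.
$$

*Moreover, $\|S_t\|_*\le\sigma_t$ and $\|S_t-S_s\|_*\le\|a_t-a_s\|\|b_t\|+\|a_s\|\|b_t-b_s\|$.*

A *modulus* is a concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega\not\equiv0$. The direction $u$ is *$\omega$-regular* along the path if

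$$
\|a_t-a_s\|\le\omega(t-s)\,\|a_t\|\qquad\text{whenever } s<t \text{ and } \omega(t-s)<1. \tag{2}
$$

Nothing is required at lags where $\omega=1$.

The main examples are $\omega(r)=\min\{1,\delta r^H\}$ with $0<H\le1$ and $0<\delta\le\frac12$. Steady drift corresponds to $H=1$ and diffusive scaling to $H=\frac12$. Splitting the series in (1) at $2^k=\delta^{-1/H}$ leaves two geometric sums. Up to factors depending only on $H$,

$$
\Lambda(\omega)\asymp\begin{cases}\delta^{1/(2H)},&H>1/2,\\ \delta\log(1/\delta),&H=1/2,\\ \delta,&H<1/2.\end{cases}
$$

## 3 FIM along a Path — Deterministic Analysis

We write the current FIM as a long average plus one correction for each time scale. Consider any sequence $(f_s)$, for example $f_s=\mathcal F(\theta_s)$. Let $\mu_{k,j}$ be its mean over the dyadic block $B_{k,j}:=\{(j-1)2^k+1,\dots,j2^k\}$. For $j\ge2$, set

$$
D_{k,j}:=\mu_{k,j}-\mu_{k,j-1}=2^{-k}\sum_{s\in B_{k,j}}(f_s-f_{s-2^k}).
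$$

The mean over a block is the average of the means over its halves. Hence, for $j\ge2$,

$$
\mu_{k,j}=\mu_{k+1,\lfloor j/2\rfloor}+\begin{cases}\frac12D_{k,j},&j\text{ even},\\ D_{k,j}+\frac12D_{k,j-1},&j\text{ odd}.\end{cases} \tag{3}
$$

Fix a depth $K\ge0$ and a time $t$. Put $\kappa:=\min\{K,\lfloor\log_2t\rfloor\}$ and $j_k:=\lfloor t/2^k\rfloor$. Define $w_s:=2^{-\kappa}\mathbf 1[s\in B_{\kappa,j_\kappa}]$ and, for $k<\kappa$,

$$
w_{k,s}:=2^{-k}\begin{cases}\frac12\mathbf 1[s\in B_{k,j_k}],&j_k\text{ even},\\ \mathbf 1[s\in B_{k,j_k}]+\frac12\mathbf 1[s\in B_{k,j_k-1}],&j_k\text{ odd}.\end{cases}
$$

These weights depend on $t$. Terms of weight zero are omitted from all sums.

**Lemma 2.** *For every sequence $(f_s)$,*

$$
f_t=\sum_sw_sf_s+\sum_{k<\kappa}\sum_sw_{k,s}(f_s-f_{s-2^k}). \tag{4}
$$

*The weights satisfy $\sum_sw_s^2=2^{-\kappa}$ and $\sum_sw_{k,s}^2\le\frac54\,2^{-k}$. All times in (4) lie in the window $W_t:=\{(j_\kappa-1)2^\kappa+1,\dots,t\}$, which has fewer than $2^{\kappa+1}$ elements.*

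The correction at lag $2^k$ is spread over at least $2^k$ steps. It can therefore be estimated by sampling a small fraction of them.

## 4 Hutchinson's Estimate along a Path

### 4.1 Limitations of Moving Averages and One-Step Corrections

Two existing schemes use independent probes $\xi_1,\xi_2,\dots$. A *moving average* is $\sum_{r<t}\gamma_r\mathbb F(\theta_{t-r};\xi_{t-r})$, with nonnegative weights summing to one. A *one-step correction* starts from $Z_1=\mathbb F(\theta_1;\xi_1)$ and sets

$$
Z_s=\mathbb F(\theta_s;\xi_s)+(1-\gamma_s)\big(Z_{s-1}-\mathbb F(\theta_{s-1};\xi_s)\big).
$$

This is DeltaShift (Dharangutte and Musco, 2021) applied to the FIM. It is unbiased and takes two passes per step.

**Proposition 3.** *Let $\omega(r)=\min\{1,\delta r^H\}$. Fix $t$, one of the two schemes, and any deterministic weights $\gamma$. There are a classifier, a path and an $\omega$-regular coordinate $i$ for which the relative error in estimating $\mathcal F_{ii}(\theta_t)$ is at least*

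1. *$\frac13\delta^{1/(2H+1)}$ for the moving average;*
2. *$\delta^{1/2}$ for the one-step correction.*

The first bound exceeds $\Lambda(\omega)$ by a power of $1/\delta$ for every $H$. The second does so for every $H<1$.

### 4.2 Reusing Probes at Random Lags

Choose rates $q_0,\dots,q_{K-1}>0$ with sum $q\le\frac12$. At step $s$:

1. Draw a level $k_s$, independently of everything earlier. It equals $k$ with probability $q_k$, and $\varnothing$ with probability $1-q$.
2. If $k_s=k$ and $s>2^k$, reuse a probe by setting $\xi_s:=\xi_{s-2^k}$. Otherwise draw a fresh probe $\xi_s$.
3. Run one backward pass at the current parameters, giving $\mathbb F_s:=\mathbb F(\theta_s;\xi_s)$.

The estimate at time $t$ is

$$
\mathbb F^{\rm R}_t:=\sum_sw_s\mathbb F_s+\sum_{k<\kappa}\sum_sw_{k,s}\,\frac{\mathbf 1[k_s=k]}{q_k}\,\big(\mathbb F_s-\mathbb F_{s-2^k}\big). \tag{5}
$$

**Theorem 4 (Variance on an Arbitrary Path).** *For every path and every $t$, $\mathbb E\,\mathbb F^{\rm R}_t=\mathcal F(\theta_t)$. For any directions $u,v$, put*

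$$
\Phi:=\max_{s\in W_t}\|S_s\|_*,\qquad \varepsilon_k:=\max_{s,\,s-2^k\in W_t}\|S_s-S_{s-2^k}\|_*,\qquad \mathcal E:=\Big(\sum_{k<\kappa}\frac{\varepsilon_k^2}{2^kq_k}\Big)^{1/2}.
$$

*Then*

$$
\mathrm{Std}(u^\top\mathbb F^{\rm R}_tv)\le\frac{\sqrt2}{1-q}\,2^{-\kappa/2}\,\Phi+4.2\,\mathcal E.
$$

For $K=0$, the estimator is Sun's, and the theorem gives $\mathrm{CV}\le\sqrt2$. Given a modulus $\omega$, we instead choose

$$
K:=\min\big\{k\ge0:\ \omega(2^{k+2})>\tfrac14\ \text{ or }\ 2^{k+1}>T\big\},\qquad q_k:=\frac{\omega(2^k)2^{-k/2}}{2\Lambda(\omega)}. \tag{6}
$$

**Theorem 5 (Variance on a Regular Path).** *With the choice (6), for all $\omega$-regular directions $u,v$ and all $t\le T$,*

$$
\mathrm{Std}(u^\top\mathbb F^{\rm R}_tv)\le\Big(\frac7{\sqrt t}+30\Lambda(\omega)\Big)\sqrt{u^\top\mathcal F(\theta_t)u\;\,v^\top\mathcal F(\theta_t)v}.
$$

*With $N$ passes per step, the average of $N$ independent copies is unbiased and satisfies this bound divided by $\sqrt N$.*

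The bound does not depend on the architecture, the batch size or $C$. Sun's estimate $\mathbb F_t$ is available from the same pass. Reporting it whenever $7/\sqrt t+30\Lambda(\omega)>\sqrt2$ gives the minimum in (1).

**Remark (cost).** The diagonal of (5) can be maintained with $O(K+1)$ vectors of length $\dim(\theta)$. Draw the levels $2^K$ steps ahead, and store recent probes as seeds. Each new $\mathbb F_s$ is then entered at once into the accumulators for those sampled differences $D_{k,j}$ that will use it. On average there are at most $2q\le1$ of these. Recursion (3) updates level $k$ once every $2^k$ steps, starting from a plain block mean when $k=K$ or $j=1$. The expected overhead is $O(1)$ vector operations per step, amortized.

**Remark (unknown modulus).** A wrong choice of $\omega$ never causes bias. One can also avoid the choice by taking $K=\lfloor\log_2T\rfloor$ and $q_k=1/(2K)$, for $T\ge2$. Suppose coordinate $i$ is $\omega_i$-regular and $\mathcal F_{ii}(\theta_s)\le R\,\mathcal F_{ii}(\theta_t)$ for all $s\le t$. Lemma 1 gives $\Phi\le R\sigma_t$ and $\varepsilon_k\le2R\,\omega_i(2^k)\sigma_t$, where we use $\varepsilon_k\le2\Phi$ if $\omega_i(2^k)=1$. By Theorem 4,

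$$
\mathrm{CV}\le R\big(4/\sqrt t+12\sqrt{\log_2T}\,\Lambda(\omega_i)\big).
$$

Thus one schedule serves every coordinate at its own modulus.

### 4.3 Tightness

We compare against a broad class of algorithms. In one *pass*, an algorithm chooses any $\theta$, on or off the path, and sees the logits of all inputs. It then obtains either the gradient of a scalar function of these logits (backward mode) or their derivative in one parameter direction (forward mode).

The algorithm knows the architecture, $\omega$ and the whole path, but has no other access to the batch. It may be randomized, adaptive and biased. It may also postpone all its answers until the end.

**Theorem 6 (Minimax Lower Bound).** *For every modulus $\omega$ and all integers $T\ge2$ and $N\ge1$, there are a binary classifier, a batch size and a path $\theta_1,\dots,\theta_T$ with the following property. For every algorithm making at most $NT$ passes, there are a batch on which all coordinates are $\omega$-regular, a time $t>T/2$, and an entry $\mathcal F_{ii}(\theta_t)>0$ that the algorithm estimates with relative error at least*

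$$
\frac{T^{-1/2}+\Lambda(\omega)}{6000\sqrt N}.
$$

By Theorems 5 and 6, the best guarantee for times $t>T/2$ that holds for all model and batch sizes is

$$
\Theta\Big(\frac{T^{-1/2}+\Lambda(\omega)}{\sqrt N}\Big),
$$

with universal constants. In particular, the logarithm at $H=\frac12$ is necessary. For $\omega(r)=\min\{1,r\}$, condition (2) is empty and $\Lambda(\omega)$ is a constant. Some condition on the path is therefore needed for the error to vanish with one pass per step.

### 4.4 Paths That Depend on the Probes

If an optimizer uses the estimates, $\theta_s$ depends on earlier probes, and reusing them can cause bias. We then reuse parameters instead.

Draw a fresh probe $\xi_s$ at every step, independently of $k_s$. In (5), replace $\mathbb F_{s-2^k}$ by $\mathbb F(\theta_{s-2^k};\xi_s)$, and call the result $\mathbb F^{\rm C}_t$. This requires checkpoints from the last $2^K$ steps. It takes at most two passes per step, and at most $3/2$ on average.

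**Proposition 7.** *Let $(\mathcal G_s)$ be a filtration such that $\theta_s$ is $\mathcal G_{s-1}$-measurable, and $(k_s,\xi_s)$ is $\mathcal G_s$-measurable and independent of $\mathcal G_{s-1}$. Suppose that, almost surely, $u,v$ are $\omega$-regular and $\sigma_t>0$. Use (6), and put $t_0:=\min W_t$ and $Y_t:=u^\top(\mathbb F^{\rm C}_t-\mathcal F(\theta_t))v$. Then*

$$
\mathbb E[Y_t\mid\mathcal G_{t_0-1}]=0,\qquad \big(\mathbb E[Y_t^2/\sigma_t^2]\big)^{1/2}\le\frac7{\sqrt t}+30\Lambda(\omega).
$$

## 5 Related Work

Our starting point is Theorem 11 of Sun (2025). Rank-one curvature estimates obtained by backpropagating noise go back to Martens et al. (2012). Soen and Sun (2024) analyze Monte Carlo estimates of the diagonal FIM. For the trace of a fixed matrix, Wimmer et al. (2014) study optimal quadratic-form estimators, and Meyer et al. (2021) reduce variance by deflation. These works treat one matrix at a time.

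The closest line of work is dynamic trace estimation. Dharangutte and Musco (2021) introduce DeltaShift, whose recursion also appears in stochastic optimization (Cutkosky and Orabona, 2019). Woodruff et al. (2022) estimate differences along a binary tree and prove lower bounds under a bound on consecutive differences. Gokhale et al. (2026) give a general framework that covers unknown step sizes.

A bound on consecutive differences corresponds to $H=1$. There the order $\delta^{1/2}$ is already attained by DeltaShift, and our gain is that one pass suffices. For $H<1$, our rate is polynomially smaller. Tree methods query selected matrices many times, while (5) queries each point of the path once. We know of no earlier characterization for a general modulus.

Several ingredients are borrowed. Telescoping over scales and the allocation rule in (6) come from multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Giles, 2008). Inverse-probability weighting is due to Horvitz and Thompson (1952), and Rhee and Glynn (2015) apply it to random levels. Partial reuse of a sample over time is classical in surveys (Patterson, 1950), and copying from a random lag appears in the urn of Hammond and Sheffield (2013). Our lower bound uses the van Trees argument (Gill and Levit, 1995) and a measurement budget in the spirit of Arias-Castro et al. (2013). What is new is the single-pass estimator (5), its analysis, and the matching lower bound for every modulus.

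## 6 Conclusion

Along a learning path, one backward pass per step suffices to estimate the FIM without bias, with CV of order $t^{-1/2}+\Lambda(\omega)$. No algorithm in the pass model achieves a better order uniformly over models and batches.

The result has limitations. It gives no gain at an isolated parameter value. The estimate need not be positive semidefinite, although clipping its diagonal at zero cannot increase the error. The lower bound does not cover methods that inspect internal activations or per-example gradients. The constants are not optimized, and we report no experiments.

## References

- S. Amari. *Information Geometry and Its Applications*. Springer, 2016.
- E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 59, 2013.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
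- P. Dharangutte and C. Musco. Dynamic trace estimation. *NeurIPS*, 2021.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- P. Gokhale, M. Khodak and S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655, 2026.
- A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Relat. Fields*, 157, 2013.
- S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 15, 1999.
- D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 19, 1990.
- J. Martens, I. Sutskever and K. Swersky. Estimating the Hessian by back-propagating curvature. *ICML*, 2012.
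- R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.
- H. Patterson. Sampling on successive occasions with partial replacement of units. *JRSS B*, 12, 1950.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.
- A. Soen and K. Sun. Trade-offs of diagonal Fisher information matrix estimators. *NeurIPS*, 2024.
- K. Sun. Deterministic bounds and random estimates of metric tensors on neuromanifolds. arXiv:2505.13614, 2025.
- K. Wimmer, Y. Wu and P. Zhang. Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112, 2014.
- D. Woodruff, F. Zhang and Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.

## A A Bilinear Classifier

Both lower bounds use the following model. The $M$ inputs are matrices with $d$ columns, the parameter is $\theta=(\alpha,\beta)$, and the two logits are $\pm\alpha^\top x\beta$. Let $X_{\nu i}\in\mathbb R^M$ list the $(\nu,i)$ entries of the inputs.

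At $\beta=0$ we have $p=(\frac12,\frac12)$, $\partial\ell_{xy}/\partial\alpha=0$ and $\partial\ell_{xy}/\partial\beta=\pm x^\top\alpha$. The coordinates of $\alpha$ have zero score vectors, so they are regular for every modulus. The score vector of $\beta_i$ is

$$
\bar a_i\otimes\frac{(1,-1)}{\sqrt2},\qquad\text{where }\ \bar a_i:=\sum_\nu\alpha_\nu X_{\nu i}.
$$

Norms and distances of score vectors therefore equal those of the vectors $\bar a_i$.

## B Proof of Lemma 1

We have

$$
\xi^\top S\xi-\operatorname{tr}S=\sum_jS_{jj}(\xi_j^2-1)+2\sum_{j<l}S_{jl}\xi_j\xi_l.
$$

The terms are centered and uncorrelated. The variance of $\xi_j^2$ is $2$ in the Gaussian case and $0$ in the Rademacher case. This gives the variance formulas. The two moment bounds follow from $\|S\|\le\|S\|_*$ and $|\operatorname{tr}S|\le\|S\|_*$.

For the last claims, note that $\|ab^\top\|_*=\|a\|\|b\|$, that symmetrization does not increase the nuclear norm, and that $a_tb_t^\top-a_sb_s^\top=(a_t-a_s)b_t^\top+a_s(b_t-b_s)^\top$. ∎

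## C Proof of Lemma 2

For $k<\kappa$ we have $j_k\ge2$ and $\lfloor j_k/2\rfloor=j_{k+1}$. Start from $f_t=\mu_{0,j_0}$ and apply (3) for $k=0,\dots,\kappa-1$. This gives (4). Clearly $\sum_sw_s^2=2^{-\kappa}$. The sum $\sum_sw_{k,s}^2$ is $\frac14\,2^{-k}$ for even $j_k$ and $\frac54\,2^{-k}$ for odd $j_k$.

Level $k$ involves only times in $B_{k+1,j_{k+1}}\cup B_{k,j_k}$. These blocks end no later than $t$, and the left endpoint of $B_{k,j_k}$ is nonincreasing in $k$. So all times lie in $W_t$. Finally, $|W_t|=t-(j_\kappa-1)2^\kappa<2^{\kappa+1}$. ∎

## D Proof of Proposition 3

Use Appendix A with $d=1$ and $\theta_s=(e_s,0)$, where $e_s$ is a standard basis vector. Any sequence $\bar a_s$ can be realized by choosing the inputs. Replace each input $x$ by the pair $\pm x/\sqrt2$, so that the score vectors become $a_s=\bar a_s\otimes(1,-1,-1,1)/2$.

Every linear combination $S$ of the matrices $a_sa_s^\top$ then satisfies $\sum_jS_{jj}^2\le\|S\|^2/4$. By Lemma 1, for either probe distribution,

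$$
\mathrm{Var}(\xi^\top S\xi)\ge\tfrac32\|S\|^2. \tag{7}
$$

*Moving average.* Put $L:=\lceil\delta^{-2/(2H+1)}\rceil\le2\delta^{-2/(2H+1)}$. If $\sum_{r<L}\gamma_r\ge\frac12$, take a constant unit score vector $a$. By (7) and Cauchy–Schwarz, the variance is at least

$$
\tfrac32\sum_r\gamma_r^2\ge\frac3{8L}\ge\tfrac3{16}\,\delta^{2/(2H+1)}.
$$

Otherwise take $a_s=(1+\omega(t-s))a$. This is $\omega$-regular because a modulus is subadditive. The true value at time $t$ is $1$, and the bias is at least $\sum_{r\ge L}2\gamma_r\omega(r)\ge\omega(L)\ge\delta^{1/(2H+1)}$.

*One-step correction.* Let $a_s$ alternate between two unit vectors at distance $\delta$. This is $\omega$-regular. Their squared inner product is $\rho=(1-\delta^2/2)^2$, so $1-\rho^2\ge1-\rho\ge\frac34\delta^2$.

Put $g_0:=0$ and $g_s:=\prod_{r=s+1}^t(1-\gamma_r)$ for $1\le s\le t$. The relevant entry of $Z_t$ is the sum of the independent terms $\xi_s^\top(g_sS_s-g_{s-1}S_{s-1})\xi_s$. By the arithmetic–geometric mean inequality,

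$$
\|g_sS_s-g_{s-1}S_{s-1}\|^2=\tfrac{1+\rho}2(g_s-g_{s-1})^2+\tfrac{1-\rho}2(g_s+g_{s-1})^2\ge\sqrt{1-\rho^2}\,(g_s^2-g_{s-1}^2).
$$

Sum over $s$ and use $g_t=1$ and (7). The variance is at least $\frac32\sqrt{1-\rho^2}\ge\delta$. ∎

## E Proof of Theorem 4

Let $\mathcal G_s$ be generated by the levels and probes up to time $s$. Given all the levels, each $\xi_s$ is a specified fresh draw. Hence each $\xi_s$ has the probe distribution.

**Step 1: reuse inflates the standard deviation by at most $1/(1-q)$.** For square-integrable functions $h=(h_1,\dots,h_t)$ of a probe, define the seminorm $|h|:=(\sum_s\mathrm{Var}\,h_s(\xi))^{1/2}$. We claim that

$$
\mathrm{Std}\Big(\sum_sh_s(\xi_s)\Big)\le\frac{|h|}{1-q}. \tag{8}
$$

We may assume that the $h_s$ are centered, and we set $h_s=0$ for $s>t$. A fresh probe contributes zero to the conditional mean, so

$$
\mathbb E[h_s(\xi_s)\mid\mathcal G_{s-1}]=\sum_{k:\,2^k<s}q_kh_s(\xi_{s-2^k}).
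$$

Define $(Lh)_s:=\sum_kq_kh_{s+2^k}$. Then

$$
\sum_sh_s(\xi_s)=\sum_s\big(h_s(\xi_s)-\mathbb E[h_s(\xi_s)\mid\mathcal G_{s-1}]\big)+\sum_s(Lh)_s(\xi_s).
$$

The first sum on the right consists of martingale differences, so its $L^2$ norm is at most $|h|$. The functions $(Lh)_s$ are centered, and $|Lh|\le q|h|$ by the triangle inequality. Since $L^th=0$, iterating proves (8).

**Step 2: decomposition and unbiasedness.** Put $f_s(\xi):=\xi^\top S_s\xi$ and $\Delta_{k,s}:=f_s-f_{s-2^k}$. On the event $k_s=k$, the two probes in the corresponding term of (5) coincide, so

$$
u^\top(\mathbb F_s-\mathbb F_{s-2^k})v=\Delta_{k,s}(\xi_{s-2^k}).
$$

Therefore $u^\top\mathbb F^{\rm R}_tv=\sum_sh_s(\xi_s)+\sum_sm_s$, where

$$
h_s:=w_sf_s+\sum_{k<\kappa}w_{k,s+2^k}\Delta_{k,s+2^k},\qquad
m_s:=\sum_{k<\kappa}w_{k,s}\Big(\frac{\mathbf 1[k_s=k]}{q_k}-1\Big)\Delta_{k,s}(\xi_{s-2^k}).
$$

The level $k_s$ is independent of $\mathcal G_{s-1}$, so $\mathbb E[m_s\mid\mathcal G_{s-1}]=0$. Lemma 2, applied to the sequence $\operatorname{tr}S_s$, gives $\sum_s\mathbb Eh_s(\xi_s)=\operatorname{tr}S_t$. Since $u,v$ are arbitrary, $\mathbb F^{\rm R}_t$ is unbiased.

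**Step 3: variance.** The events $\{k_s=k\}$ are disjoint. Bounding a variance by a second moment gives

$$
\mathbb E[m_s^2\mid\mathcal G_{s-1}]\le\sum_{k<\kappa}\frac{w_{k,s}^2}{q_k}\Delta_{k,s}(\xi_{s-2^k})^2.
$$

By Lemmas 1 and 2 and the orthogonality of martingale differences, $\mathbb E(\sum_sm_s)^2\le\frac{15}4\mathcal E^2$. The same lemmas, the triangle inequality and Cauchy–Schwarz give

$$
|h|\le\sqrt2\,2^{-\kappa/2}\Phi+\sqrt{5/2}\sum_{k<\kappa}\varepsilon_k2^{-k/2}\le\sqrt2\,2^{-\kappa/2}\Phi+\sqrt{5q/2}\;\mathcal E.
$$

Apply (8) and add the two standard deviations. Since $q\le\frac12$, the coefficient of $\mathcal E$ is at most $\sqrt{15}/2+\sqrt5<4.2$. ∎

## F Proof of Theorem 5

Write $\Lambda=\Lambda(\omega)$. The rates (6) are positive and sum to at most $\frac12$.

If $K=0$, then $W_t=\{t\}$. If $K\ge1$, minimality gives $\omega(2^{K+1})\le\frac14$. In both cases $\omega\le\frac14$ at every lag within $W_t$. By (2), $\|a_s\|\le\frac54\|a_t\|$ and $\|b_s\|\le\frac54\|b_t\|$ for $s\in W_t$. Put $A:=\frac{25}{16}\sigma_t$. Lemma 1 and (2) give

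$$
\Phi\le A,\qquad \varepsilon_k\le2A\,\omega(2^k),\qquad \mathcal E^2\le8A^2\Lambda\sum_k\omega(2^k)2^{-k/2}=8A^2\Lambda^2. \tag{9}
$$

If $\kappa=\lfloor\log_2t\rfloor$, then $2^{-\kappa/2}\le\sqrt{2/t}$. Otherwise $\kappa=K$ and $2^{K+1}\le T$, so $\omega(2^{K+2})>\frac14$. In that case

$$
\Lambda\ge\frac14\sum_{k\ge K+2}2^{-k/2}=\frac{2+\sqrt2}8\,2^{-\kappa/2}.
$$

Thus, in both cases,

$$
2^{-\kappa/2}\le\sqrt{2/t}+2.4\Lambda. \tag{10}
$$

Theorem 4 now bounds the standard deviation by

$$
2\sqrt2\,A\big(\sqrt{2/t}+6.6\Lambda\big)\le\big(7/\sqrt t+30\Lambda\big)\sigma_t.
$$

Averaging $N$ independent copies divides the variance by $N$. ∎

## G Proof of Theorem 6

We hide independent coefficients at every time scale and show that all scales share one information budget.

Let $n$ be the power of two with $T/4<n\le T/2$. We construct the last $n$ points of the path and renumber them $1,\dots,n$. All earlier points equal the first of these, which preserves (2) because $\omega$ is nondecreasing.

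**Step 1: splitting the modulus into scales.** Put $\lambda_0:=\omega(1)$ and $\lambda_k:=(\omega(2^k)-\omega(2^{k-1}))/2^{k-1}$ for $k\ge1$. These slopes are nonincreasing and tend to zero. Hence $h_k:=2^k(\lambda_k-\lambda_{k+1})\ge0$.

Comparing slopes shows that $\sum_kh_k\min\{1,r/2^k\}$ is the piecewise linear interpolant of $\omega$ at $0,1,2,4,\dots$. By concavity,

$$
\sum_kh_k\min\{1,r/2^k\}\le\omega(r),\qquad \sum_kh_k\le1. \tag{11}
$$

The first inequality is an equality at $r=2^j$, so

$$
\Lambda(\omega)=\sum_kh_k2^{-k/2}\sum_{j\ge0}2^{-|j-k|/2}\le6\sum_kh_k2^{-k/2}. \tag{12}
$$

We define $n$ pairs of vectors $(\psi_\nu,\chi_\nu)$ in $\mathbb R^n$. One pair is constant, with $\psi\equiv\frac18$ and $\chi\equiv n^{-1/2}$. The other pairs correspond to the $n-1$ blocks $B_{k+1,j}\subseteq\{1,\dots,n\}$ with $k\ge0$. For such a block:

- $\chi$ equals $2^{-(k+1)/2}$ on the left half, $-2^{-(k+1)/2}$ on the right half, and zero elsewhere;
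- $\psi$ equals $\frac{h_k}8\,2^{-k}\min\{r,2^k+1-r\}$ at the $r$-th point of the left half, and zero elsewhere.

The $\chi_\nu$ form the orthonormal Haar basis. Write $\psi(t):=(\psi_\nu(t))_{\nu=1}^n$. At level $k$, the functions $\psi_\nu$ have disjoint supports, height at most $h_k/8$, and slope at most $2^{-k}h_k/8$. By (11),

$$
\|\psi(t)\|_1\le\tfrac14,\qquad \|\psi(t)-\psi(s)\|_1\le\tfrac14\,\omega(|t-s|). \tag{13}
$$

There are $n/2^{k+1}$ pairs at level $k$. Each satisfies $\langle\psi_\nu,\chi_\nu\rangle\ge\frac{h_k}8\cdot\frac{2^k}4\cdot2^{-(k+1)/2}$. Using (12) and $\sum_{2^k\ge n}h_k2^{-k/2}\le n^{-1/2}$, we obtain

$$
\Gamma:=\frac1n\sum_\nu\langle\psi_\nu,\chi_\nu\rangle\ge\frac{n^{-1/2}}8+\frac1{91}\sum_{2^k<n}h_k2^{-k/2}\ge\frac{T^{-1/2}+\Lambda(\omega)}{546}. \tag{14}
$$

**Step 2: a random batch.** Use Appendix A with rows $\nu=0,\dots,n$, with $M\ge n+1$ inputs, and with $d=M^2$ columns. The path is $\theta_t=((1,\psi(t)),0)$. Fix a map $\iota:\{1,\dots,d\}\to\{1,\dots,M\}$ that takes each value $M$ times, and set

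$$
X_{0i}:=e_{\iota(i)},\qquad X_{\nu i}:=c_{\nu i}\,e_{\iota(i)}+M^{-1/2}G_{\nu i}\quad(\nu\ge1).
$$

All $G_{\nu i}$ and $c_{\nu i}$ are independent. The $G_{\nu i}$ are standard Gaussian in $\mathbb R^M$. The $c_{\nu i}$ have density $\varpi(c)=\cos^2(\pi c/2)$ on $[-1,1]$, for which $\int(\varpi')^2/\varpi=\pi^2$. At time $t$,

$$
\bar a_{ti}=(1+m_{ti})e_{\iota(i)}+\sum_{\nu\ge1}\psi_\nu(t)M^{-1/2}G_{\nu i},\qquad m_{ti}:=\sum_{\nu\ge1}\psi_\nu(t)c_{\nu i}\in[-\tfrac14,\tfrac14].
$$

The diagonal FIM entry of $\beta_i$ is $F_{ti}:=\|\bar a_{ti}\|^2$.

Fix $0<\eta\le\frac12$. Let $\Omega$ be the event that, for every $i$, the Gram matrix of $e_{\iota(i)},M^{-1/2}G_{1i},\dots,M^{-1/2}G_{ni}$ is within $\eta$ of the identity in spectral norm. There are $(n+1)^2M^2$ Gram entries. By Gaussian and chi-squared tail bounds, each deviates by more than $\eta/(n+1)$ with probability exponentially small in $M$. Hence $\mathbb P(\Omega)\to1$ as $M\to\infty$.

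On $\Omega$, (13) gives

$$
\|\bar a_{ti}\|^2\ge\tfrac9{32},\qquad \|\bar a_{ti}-\bar a_{si}\|^2\le3\|\psi(t)-\psi(s)\|_1^2\le\tfrac6{32}\,\omega(|t-s|)^2.
$$

So all coordinates are $\omega$-regular on $\Omega$. Since $(1+m_{ti})^2+\|\psi(t)\|^2\le\frac{13}8$, we also have, on $\Omega$,

$$
\big|F_{ti}-(1+m_{ti})^2-\|\psi(t)\|^2\big|\le2\eta,\qquad F_{ti}\le\tfrac52. \tag{15}
$$

**Step 3: reduction to estimating $m$.** Suppose the algorithm's outputs $Z_{ti}$ have relative error at most $\rho$ whenever all coordinates are $\omega$-regular and $F_{ti}>0$. Define $\hat m_{ti}$ by clipping $Z_{ti}-\|\psi(t)\|^2$ to $[\frac9{16},\frac{25}{16}]$, taking the square root, and subtracting $1$.

This map is $\frac23$-Lipschitz and sends $(1+m_{ti})^2$ to $m_{ti}$. By (15), $|\hat m_{ti}-m_{ti}|\le2|Z_{ti}/F_{ti}-1|+2\eta$ on $\Omega$. Off $\Omega$, the difference is at most $\frac12$. Therefore

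$$
\Big(\frac1{nd}\sum_{t,i}\mathbb E(\hat m_{ti}-m_{ti})^2\Big)^{1/2}\le2\rho+2\eta+\mathbb P(\Omega^c)^{1/2}. \tag{16}
$$

**Step 4: the information budget.** Regard the unknown part $X=(X_{\nu i})_{\nu\ge1}$ of the batch as a vector in $\mathbb R^{nM}\otimes\mathbb R^d$. A pass at $(\alpha,\beta)$ reveals only linear functionals of $X$, up to known offsets:

- The logits give $M$ functionals, and a forward derivative gives $M$ more.
- A backward pass gives the gradient of $\sum_x\zeta_x\alpha^\top x\beta$, where $\zeta\in\mathbb R^M$ is known once the logits have been seen. Its $\alpha$-part consists of at most $n+1\le M$ functionals. Its $\beta$-part applies the single functional $(\alpha_\nu)_{\nu\ge1}\otimes\zeta$ to each of the $d$ columns.

Let $P$ be the orthogonal projection onto the span of all revealed functionals. Then $P=P_U\otimes I_d+P'$. Here $P_U$ projects onto a subspace of $\mathbb R^{nM}$ of dimension at most $NT$, and $P'$ is an orthogonal projection of rank at most $2MNT$.

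Let $z_{\nu i}:=e_\nu\otimes e_{\iota(i)}\otimes e_i$ be the direction in which $c_{\nu i}$ shifts $X$. These vectors are orthonormal, and each pair $(\nu,\iota(i))$ occurs $M$ times. Thus

$$
\sum_{\nu,i}\|Pz_{\nu i}\|^2\le M\operatorname{tr}P_U+\operatorname{tr}P'\le3MNT.
$$

With $I_{\nu i}:=M\,\mathbb E\|Pz_{\nu i}\|^2$, this gives

$$
\sum_{\nu,i}I_{\nu i}\le3dNT\le12Nnd. \tag{17}
$$

Let $\mathcal H$ be generated by $c$, the algorithm's random seed, and all answers. Then $P$ and $PG$ are $\mathcal H$-measurable, and

$$
(I-P)G\mid\mathcal H\ \sim\ \mathcal N(0,I-P). \tag{18}
$$

To verify this, condition on $c$ and the seed, and reveal the functionals one at a time. Each is determined by the earlier answers. If it lies in the span of the earlier functionals, it reveals nothing. Otherwise it reveals one orthonormal coordinate of the remaining standard Gaussian vector, and leaves the other coordinates independent and standard. Induction gives (18).

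**Step 5: the van Trees argument.** Fix $(\nu,i)$, and put

$$
Y_{\nu i}:=\sum_t\chi_\nu(t)(\hat m_{ti}-m_{ti}),\qquad V:=\sqrt M\,\langle G,z_{\nu i}\rangle+\frac{\varpi'(c_{\nu i})}{\varpi(c_{\nu i})}.
$$

The variable $V$ is the derivative in $c_{\nu i}$ of the logarithm of the joint density of $(X,c)$. This density vanishes at $c_{\nu i}=\pm1$. The bounded estimate $\hat m$ depends only on $X$ and the seed. Integrating by parts in $c_{\nu i}$ therefore gives

$$
\mathbb E[Y_{\nu i}V]=\langle\psi_\nu,\chi_\nu\rangle.
$$

Since $Y_{\nu i}$ is $\mathcal H$-measurable, we may replace $V$ here by $\bar V:=\mathbb E[V\mid\mathcal H]$. By (18),

$$
\mathbb E\bar V^2=\mathbb EV^2-\mathbb E\,\mathrm{Var}(V\mid\mathcal H)=M+\pi^2-M\,\mathbb E\|(I-P)z_{\nu i}\|^2=\pi^2+I_{\nu i}.
$$

Cauchy–Schwarz yields $\mathbb EY_{\nu i}^2\ge\langle\psi_\nu,\chi_\nu\rangle^2/(\pi^2+I_{\nu i})$. Now use Parseval's identity, Cauchy–Schwarz over $(\nu,i)$, and (17):

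$$
\frac1{nd}\sum_{t,i}\mathbb E(\hat m_{ti}-m_{ti})^2=\frac1{nd}\sum_{\nu,i}\mathbb EY_{\nu i}^2\ge\frac{(nd\,\Gamma)^2}{nd\sum_{\nu,i}(\pi^2+I_{\nu i})}\ge\frac{\Gamma^2}{22N}.
$$

Choose $\eta$ small and then $M$ large, depending only on $\omega,T,N$, so that

$$
2\eta+\mathbb P(\Omega^c)^{1/2}\le\big(22^{-1/2}-\tfrac15\big)\Gamma/\sqrt N.
$$

Then (16) and (14) give

$$
\rho\ge\frac{\Gamma}{10\sqrt N}\ge\frac{T^{-1/2}+\Lambda(\omega)}{5460\sqrt N}.
$$

Since $5460<6000$, some regular batch, time and coordinate have at least the error stated in the theorem. ∎

## H Proof of Proposition 7

Lemma 2 holds for every realization of the path. With $f_s$ and $\Delta_{k,s}$ as in Appendix E, it gives

$$
Y_t=\sum_{s\in W_t}w_s\big(f_s(\xi_s)-\operatorname{tr}S_s\big)+\sum_{s\in W_t}\sum_{k<\kappa}w_{k,s}\Big(\frac{\mathbf 1[k_s=k]}{q_k}\Delta_{k,s}(\xi_s)-\operatorname{tr}(S_s-S_{s-2^k})\Big).
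$$

The matrices in the $s$-th terms are $\mathcal G_{s-1}$-measurable. So both sums over $s$ consist of martingale differences.

Condition on $\mathcal G_{t_0-1}$, which fixes $\theta_{t_0}$. As in Appendix F, $\omega\le\frac14$ at all lags within $W_t$. By (2),

$$
\tfrac34\|a_s\|\le\|a_{t_0}\|\le\tfrac54\|a_s\|\qquad(s\in W_t),
$$

and the same holds for $b$. Hence (9) holds almost surely with the conditionally constant value $A:=\frac{16}9\sigma_{t_0}$, and $A\le\frac{25}9\sigma_t$. In particular, all terms are conditionally square-integrable, and $Y_t$ has conditional mean zero.

Bound the first sum by Lemmas 1 and 2, and the second as in Step 3 of Appendix E. With (9) and (10), this gives

$$
\big(\mathbb E[Y_t^2\mid\mathcal G_{t_0-1}]\big)^{1/2}\le\sqrt2\,2^{-\kappa/2}A+\sqrt{30}\,A\,\Lambda(\omega)\le A\big(2/\sqrt t+9\Lambda(\omega)\big).
$$

Finally, $|Y_t|/\sigma_t\le\frac{25}9|Y_t|/A$. Taking expectations proves the claim. ∎
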